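# A Sharp Penalty Threshold for PBI Decomposition in MOEA/D Framework with Random Weight Vectors on mLOTZ

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty parameter θ of the penalty-based boundary intersection (PBI) approach keeps the solution of each MOEA/D subproblem near its reference line, but it can create local optima. This paper determines how large θ may be for a basic MOEA/D, with neighbor size one and one-bit mutation, on the $m$-objective benchmark mLOTZ with $n$ bits. Runtime is measured until every objective is within 7 of the target, the point where the reference line meets the Pareto front.

For the central weight vector, the expected runtime is infinite once $\theta>1/\sqrt{m-1}$. For typical weight vectors, the admissible penalty instead grows with $m$. Let $m=\omega(\log n)$ and $m=n^{o(1)}$, and draw the target uniformly from a central cube of the front. With high probability there is a sharp threshold $\theta^*=c\sqrt{m/\ln n}$, with an explicit constant $c$. For $2\le\theta\le(1-\varepsilon)\theta^*$, the expected runtime is $O(\theta^2mn^2)$ from every initial solution. For $\theta\ge(1+\varepsilon)\theta^*$, some local optima miss the target by $\Omega(n/m)$ in every objective, so the expected runtime is infinite.

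Moreover, for an absolute constant $C$, if $\theta\ge2$, $m\ge C\theta^2\ln n$ and $n/m\ge C\theta$, then randomly moving any target by $O(\theta)$ per objective makes the expected runtime polynomial with high probability.

## 1 Introduction

MOEA/D [Zhang and Li, 2007] splits a many-objective problem into scalar subproblems, one for each weight vector. Its usual decomposition approaches are weighted sum (WS), Tchebycheff (TCH) and PBI. PBI adds to the distance along a reference line θ times the distance from that line, and the customary setting is θ = 5.

It is well known that a larger θ narrows the region of improving objective vectors [Li, 2024]. Derbel et al. [2014] studied how the shape of such regions affects discrete search. Tanabe and Ishibuchi [2018] observed experimentally that, on a continuous benchmark, the best θ can increase with the number of objectives.

Runtime analyses of MOEA/D have concentrated on TCH and WS [Li et al., 2016; Doerr et al., 2024; Zhang et al., 2026; Tu et al., 2026]. The closest work to ours is that of Huang et al. [2021], who compared all three approaches on mLOTZ and mCOCZ. For mLOTZ they gave the upper bound $O(n^2\log m/m)$ for WS and the lower bound $\Omega(\max\{n^2/m,n\log n\})$ for PBI. They also argued that one-bit mutation fails on some PBI subproblems when θ is too large. They did not quantify this, and they gave no upper bound for θ > 0. The abstract of the journal version [Huang et al., 2025] reports expected runtimes exponential in $m$ for certain PBI subproblems. We know of no other runtime analysis of PBI.

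This paper asks how far θ can be raised on mLOTZ before convergence is lost. We use neighbor size one and weight vectors whose reference line meets the front. The goal is to come within 7 of the intersection point in every objective. The results for one-bit mutation are as follows.

- **Central weight vector (Theorem 1).** The expected runtime is infinite for $\theta>1/\sqrt{m-1}$. This elementary bound serves as a baseline. It may overlap with the journal version, whose full text we have not seen.
- **Perturbed weight vectors (Theorem 2).** Let $\theta\ge2$, $m\ge C\theta^2\ln n$ and $n/m\ge C\theta$. Every target can be randomly moved by $O(\theta)$ per objective so that, with high probability, the expected runtime is polynomial. For θ = 5 and the central target, it becomes $O(mn^2)$.
- **Random weight vectors (Theorem 3).** Let $m=\omega(\log n)$ and $m=n^{o(1)}$, and let the target be uniform in the central cube of relative side $\alpha\in(0,1)$. With high probability, as θ ≥ 2 increases, the expected runtime jumps from $n^{2+o(1)}$ to infinity at $(1\pm o(1))\theta^*$, where
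$$\theta^*=\sqrt{\frac{3+\alpha^2}{9+\alpha^2}\cdot\frac{m}{\ln n}}.\tag{1}$$
- **Exact convergence (Theorem 4).** In the same setting, for each $\theta\in[2,\theta^*]$, the expected time to reach the front exactly is infinite with high probability. Some additive tolerance is therefore necessary.

In this regime, adding objectives widens the range of penalties for which a typical PBI subproblem is tractable. The reason is that local optima arise where the error of rounding a point of the reference line to the integer lattice correlates with the direction of the line. For the central vector, all coordinates round in the same way. For a random vector the errors cancel, and the largest correlation is of order $\sqrt{\ln n/m}$.

Our lower bounds concern expected runtime and worst-case initial solutions. They do not assert that a typical run is trapped. The proofs use additive drift [He and Yao, 2001] and the standard truncated second moment method. The perturbation model follows the idea of smoothed analysis [Spielman and Teng, 2004].

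## 2 Preliminaries

### 2.1 Analyzed Problem

**Definition 1** (mLOTZ [Laumanns et al., 2004]). *Let $m$ be even, and cut $x\in\{0,1\}^n$ into $m/2$ components of length $L=2n/m$. The objective $f_{2j-1}(x)$ counts the leading ones of component $j$, and $f_{2j}(x)$ counts its trailing zeros. All entries of $F=(f_1,\dots,f_m)$ are maximized.*

We assume $m\ge8$ and $L\ge16$. The reference point is $z^*=(L,\dots,L)$, and we work with $y=z^*-F(x)$.

Between the leading ones and the trailing zeros of component $j$ lies its *middle*, of length $\ell_j=y_{2j-1}+y_{2j}-L$. A nonempty middle starts with 0 and ends with 1. Hence the set $\mathcal Y$ of attainable vectors consists of all $y\in\{0,\dots,L\}^m$ in which each $\ell_j$ is 0 or at least 2. Pareto optimality means that all $\ell_j$ are 0.

There are three kinds of one-bit flips.

- **(F1)** A flip in the interior of a middle leaves $y$ unchanged.
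- **(F2)** Flipping the first or last bit of a nonempty middle lowers only $y_{2j-1}$ or only $y_{2j}$, respectively. If the middle is empty, flipping the last leading one or the first trailing zero raises one of these entries by 1 and lowers the other by 1. There are at most $m$ flips of this kind.
- **(F3)** Every other flip raises exactly one entry. Different flips raise the same entry by different amounts.

### 2.2 Decomposition Approach

We consider weight vectors $\lambda=2w/m$ with $w_i>0$ and $w_{2j-1}+w_{2j}=1$. These are exactly the positive weight vectors whose reference line $\{hw:h\in\mathbb R\}$ meets the convex hull of the front. The intersection $y=Lw$ is the *target*.

Let $W=\|w\|$ and $u=w/W$, where $\|\cdot\|$ is the Euclidean norm. Note that $m/4\le W^2\le m/2$. For θ > 0, the PBI subproblem is
$$\min\ g(y)=d_1+\theta d_2,\qquad d_1=\langle u,y\rangle,\quad d_2=\|y-d_1u\|.$$
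As usual, $d_2$ is the distance from the reference line. This is Eq. (4) of Huang et al. [2021] with λ scaled to unit Euclidean length.

### 2.3 Analyzed Algorithm

Like Huang et al. [2021], we take neighbor size one. The subproblems then evolve independently, and the archive does not influence the search. Each subproblem runs Algorithm 1.

> **Algorithm 1** One subproblem of the basic MOEA/D
>
> 1. Choose $x\in\{0,1\}^n$ uniformly at random.
> 2. Repeat: create $x'$ by mutating $x$, and replace $x$ by $x'$ if its value of $g$ is not larger.

One-bit mutation flips one uniformly chosen bit. Standard bit mutation (SBM) flips each bit independently with probability $1/n$.

A solution is *on target* if $\|y-Lw\|_\infty\le7$. The *runtime* is the number of iterations until the current solution is on target. For random $w$, the expected runtime is taken over the algorithm's choices with $w$ fixed.

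## 3 Runtime Analysis

### 3.1 Analysis on the Central Weight Vector

**Theorem 1.** *Let $w=(\frac12,\dots,\frac12)$ and $k=\lceil m\theta^2/(1+\theta^2)\rceil$. With one-bit mutation, the expected runtime is infinite if $\theta>1/\sqrt{m-1}$. With SBM, it is at least $4^{-m}n^k$.*

*Proof.* The initial solution has $F=0$ with probability $2^{-m}$. Such a solution is not on target, and it has $d_2=0$. An offspring with objective vector $F'\ne0$ is accepted only if
$$(1+\theta^2)\langle u,F'\rangle^2\ge\theta^2\|F'\|^2.$$
By the Cauchy–Schwarz inequality, $F'$ then has at least $k$ positive entries. Each of them requires flipping a different end bit of a component. One-bit mutation cannot do this when $k\ge2$, that is, when $\theta>1/\sqrt{m-1}$. SBM does it with probability at most $\binom mk n^{-k}\le2^mn^{-k}$. □

### 3.2 Analysis on Arbitrary Weight Vectors

We first express PBI as a minimum over the points of the reference line. Let
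$$K=\sqrt{1+\theta^2},\qquad \phi_y(h)=hW+K\|y-hw\|.$$

**Lemma 1.** *The convex function $\phi_y$ has minimum $g(y)$, attained only at $h(y)=(d_1-d_2/\theta)/W$. The vector $\xi=y-h(y)w$ satisfies $K\langle w,\xi\rangle=W\|\xi\|$. Moreover:*

*(a) If $\|y'-h(y)w\|^2\le\|\xi\|^2-\gamma$ with γ > 0, then $g(y')\le g(y)-K\gamma/(2\|\xi\|)$.*

*(b) If $g(y')\le g(y)$, then $\|y'-h(y')w\|\le\|y-h(y')w\|$.*

*Proof.* With $\tau=d_1-hW$, we have $\phi_y(h)=d_1-\tau+K\sqrt{\tau^2+d_2^2}$. By Cauchy–Schwarz, $K\sqrt{\tau^2+d_2^2}\ge\tau+\theta d_2$, with equality exactly when $\tau=d_2/\theta$. At that point, $\langle u,\xi\rangle=\tau$ and $\|\xi\|=K\tau$.

Part (a) follows from $g(y')\le\phi_{y'}(h(y))$. Part (b) follows from $\phi_{y'}(h(y'))=g(y')\le g(y)\le\phi_y(h(y'))$. □

We call $h(y)$ the *level* of $y$. For $y\in\mathcal Y$ we have $0\le d_1/W\le2L$ and $d_2\le\|y\|\le L\sqrt m$. Thus, for θ ≥ 2,
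$$0\le g(y)\le\phi_y(0)\le KL\sqrt m,\qquad -L\le h(y)\le2L-\frac{\|\xi\|}{KW}.\tag{2}$$

Let $r(h)$ be the rounding of $hw$, so $r_i(h)=\lfloor hw_i+\frac12\rfloor$. Define
$$X(h)=\langle w,r(h)-hw\rangle,\qquad Q(h)=\|r(h)-hw\|^2.$$
The function $Q$ is continuous and piecewise smooth, with $Q'=-2X$ and $|Q'|\le m/2$. Since $r$ is nondecreasing,
$$X(h')\ge X(h)-W^2(h'-h)\qquad\text{for }h'\ge h.\tag{3}$$

For the rest of this subsection, assume that all $w_i\ge a$, where $a\ge2/L$.

**Definition 2.** *For $\varepsilon\in(0,1)$, the pair $(w,\theta)$ is ε-regular if there is a $q\ge m/16$ such that $Q(h)\ge q$ and $KX(h)\le(1-\varepsilon)W\sqrt q$ for all $h\in[L,2L]$.*

**Lemma 2.** *Let θ ≥ 2, let $(w,\theta)$ be ε-regular, and let $x$ not be on target. Put $h=h(y)$, $\Lambda=\sqrt m+\|\xi\|$ and $\gamma=a\varepsilon\Lambda/(5K\sqrt m)$. Then one of the following holds.*

*(i) Some one-bit flip lowers $\|y-hw\|^2$, with $h$ held fixed, by at least γ.*

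*(ii) Some objective $i$, in a component whose middle has length at least 3, satisfies $2\xi_i-1\ge\gamma$.*

*Proof.* We call the decrease of $\|y-hw\|^2$ the *gain* of a flip. For an objective $i$, let $i'$ be the other objective of its component, and let ℓ be the length of its middle. Then $\xi_i+\xi_{i'}=L+\ell-h$.

*Case 1: $h\ge L+2$.* Here $\|\xi\|\ge\sqrt{Q(h)}\ge\sqrt q\ge\sqrt m/4$. Let $\delta=\varepsilon\|\xi\|/(2KW)$. By (2), $h+\delta\le2L$. Lemma 1 and regularity give
$$\langle w,y-r(h+\delta)\rangle=\langle w,\xi\rangle-\delta W^2-X(h+\delta)\ge\frac{\varepsilon W\|\xi\|}{2K}>0.$$
Hence some $i$ has $y_i\ge r_i(h+\delta)+1\ge(h+\delta)w_i+\frac12$. Since $\Lambda\le5\|\xi\|$ and $W\le\sqrt m$, we get $2\xi_i-1\ge2\delta a\ge\gamma$. If $\ell\ge3$, this is (ii).

If $\ell\le2$, then $\xi_{i'}\le-\xi_i$. Also $y_i>La\ge2$, so $y_{i'}<L$ and the run counted by $f_{i'}$ is nonempty. Flipping the innermost bit of this run raises $y_{i'}$ by 1, which gains $-2\xi_{i'}-1\ge\gamma$. If $\ell=0$, the flip also lowers $y_i$ by 1, which gains a further $2\xi_i-1>0$. Thus (i) holds.

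*Case 2: $h<L+2$.* Let $\nu=L-h>-2$. Define
$$M_j=\begin{cases}\max\{\xi_{2j-1},\xi_{2j}\}&\text{if }\ell_j\ge2,\\ |\xi_{2j-1}-\xi_{2j}|&\text{if }\ell_j=0,\end{cases}\qquad M=\max_jM_j.$$
If $\ell_j\ge2$, the two entries of ξ in component $j$ have sum at least $\nu+2>0$. Both then have absolute value at most $M$, and $\nu+2\le2M$.

We claim that $\nu\le6M$. It remains to check this when ν > 0 and all $\ell_j=0$. In that case $\xi=\frac\nu2\mathbf 1+\zeta$ with $\|\zeta\|\le M\sqrt m/2$. We have $\langle u,\mathbf 1\rangle\ge\sqrt{m/2}$ and $\langle u,\xi\rangle=\|\xi\|/K\le\|\xi\|/\sqrt5$. Therefore
$$\nu/\sqrt2-M\le(\nu+M)/\sqrt5,$$
which proves the claim.

Suppose that $M<2$, and consider $y-Lw=\xi-\nu w$. In a component with $\ell_j\ge2$, we have $|\nu|<2$, so both entries are below 4 in absolute value. In a component with $\ell_j=0$, the entries sum to zero and differ by at most $M+|\nu|<14$. Then $x$ is on target, a contradiction.

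So $M\ge2$. It follows that $\|\xi\|_\infty\le4M$, and hence $M\ge\Lambda/(5\sqrt m)\ge\gamma$. Take a component attaining $M$, with $\xi_i\ge\xi_{i'}$.

- If $\ell\ge3$, then $2\xi_i-1\ge M$, which gives (ii).
- If $\ell=2$, one flip lowers $y_i$ by 2 and gains $4M-4\ge M$.
- If $\ell=0$, then $y_i\ge1$, since otherwise (2) would give $\xi_i-\xi_{i'}\le-L+|h|<2$. One flip lowers $y_i$ by 1 and raises $y_{i'}$ by 1, gaining $2M-2\ge M$. □

**Lemma 3.** *Let θ ≥ 2 and let $(w,\theta)$ be ε-regular. From every initial solution, the expected runtime is $O(\theta^2mn^2/(a\varepsilon)^2)$ with one-bit mutation and $O(\theta n^3/(a\varepsilon))$ with SBM.*

*Proof.* Let $x$ not be on target. By Lemma 1(a), a flip with gain at least γ lowers $g$ by at least
$$\Gamma=\frac{a\varepsilon}{10\sqrt m}.$$

In case (ii) of Lemma 2, the natural flip may raise $f_i$ too far and be rejected. We first show how this is repaired. By symmetry, assume that $f_i$ counts leading ones, and call the first bit of the middle the *gate*. Flipping the gate lowers $y_i$ by some $t\ge1$. Here $t$ is the offset of the next zero in the middle, or $t=\ell$ if there is none.

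The gain $t(2\xi_i-t)$ is at least $2\xi_i-1$ whenever
$$t\le t^*:=\max\{1,\lfloor2\xi_i-1\rfloor\}.$$
In that case we call $x$ *open*, and (i) holds.

If $x$ is not open, then $\ell>t^*$, and the $b=\min\{t^*,\ell-2\}$ bits after the gate are ones. Flipping any of them preserves $y$ and makes $x$ open. We have
$$\gamma/8\le\xi_i/4\le t^*/2\le b\le2\xi_i.$$
Once $x$ is open, at most one flip that preserves $y$ can undo this, namely that of the zero at offset $t$.

*SBM.* A prescribed one-bit flip has probability at least $1/(en)$. So two iterations lower $g$ by at least $\Gamma/(en)^2$ in expectation. Additive drift and (2) give the bound.

*One-bit mutation.* We count the accepted flips that change $y$. At most $m$ are of kind (F2). A flip of kind (F3) raises some $y_k$ by Δ ≥ 1 and increases $d_1$. It is therefore accepted only if $d_2$ decreases. With $v=y-d_1u$, this requires
$$2\Delta v_k+\Delta^2(1-u_k^2)<0.$$
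Since $u_k^2\le4/m\le\frac12$, we get $\Delta\le4|v_k|$. So at most $4\|v\|_1\le4\sqrt m\|\xi\|$ such flips are accepted.

We divide the run into phases. If (i) holds, a phase is a single iteration, and its expected decrease of $g$ is at least $\Gamma/n$.

Otherwise (ii) holds and $x$ is not open. In each iteration of the phase, call a bit *critical* if its flip is of kind (F2), is an accepted flip of kind (F3), or preserves $y$ and changes whether $x$ is open. There are at most $m+4\sqrt m\|\xi\|+2\xi_i\le5\sqrt m\Lambda$ such bits. Add arbitrary bits so that exactly $R=\min\{n,\lfloor5\sqrt m\Lambda\rfloor\}$ are critical.

The phase lasts until a critical bit is drawn. If that flip preserves $y$ and opens $x$, the phase continues until a second critical bit is drawn. The other iterations change neither $y$ nor whether $x$ is open.

The expected length of the phase is at most $2n/R$. With probability at least $b/R^2$, it opens $x$ and then flips the gate. Hence the expected decrease of $g$, divided by the expected length, is at least
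$$\frac{b\Gamma}{2nR}\ge\frac{\gamma\Gamma}{80n\sqrt m\Lambda}=\frac{a\varepsilon\Gamma}{400Kmn}.$$
This bound also holds for the single-iteration phases. The total decrease of $g$ is at most $KL\sqrt m$. Summing over phases bounds the expected runtime by $8000K^2mn^2/(a\varepsilon)^2$. □

The proof shows that every solution not on target can be improved. Under regularity, all optimal solutions of the subproblem are therefore on target.

We now show that a violation of regularity creates a trap. For $s\ge1$, let
$$\beta(s)=\frac{4s}{m}+\frac{2\sqrt s}{\theta\sqrt m}.$$

**Lemma 4.** *Let $g(y')\le g(y)$, and let $\Delta=y'-y$ have at most $s$ nonzero entries. If $-\Delta_i\xi_i\le|\Delta_i|$ for all $i$ and $\beta(s)\le\frac14$, then $|h(y')-h(y)|\le4\beta(s)$.*

*Proof.* Let $t=h(y)-h(y')$. By Lemma 1(b),
$$\|\Delta\|^2\le-2\langle\Delta,\xi+tw\rangle\le2(1+|t|)\|\Delta\|_1.$$
Thus $\|\Delta\|\le2(1+|t|)\sqrt s$. The value $d_1$ changes by at most $\sqrt s\|\Delta\|/W$, and $d_2$ changes by at most $\|\Delta\|$. The formula for the level gives
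$$|t|\le\Big(\frac{\sqrt s}{W^2}+\frac1{\theta W}\Big)\|\Delta\|\le2(1+|t|)\beta(s),$$
and the claim follows. □

**Lemma 5.** *Let $h_0\ge L+3$ and δ > 0 satisfy $(h_0+\delta)\max_iw_i\le L$. Suppose that $KX(h)>W\sqrt{Q(h)}$ on $[h_0,h_0+\delta]$, and that $4\beta(s)\le\min\{1,\delta\}$. Then there is a nonempty set $\mathcal T\subseteq\mathcal Y$ with two properties:*

- *Every $y\in\mathcal T$ has $y_i\ge h_0w_i-\frac12$ for all $i$.*
- *No accepted mutation that changes at most $s$ objectives leaves $\mathcal T$.*

*Proof.* For $h\ge h_0$, the vector with entries $\min\{L,r_i(h)\}$ has all pair sums at least $L+2$, so it belongs to $\mathcal Y$. Consequently, every point $y\in\mathcal Y$ nearest to $hw$ satisfies, for each $i$,
$$|y_i-hw_i|\le\tfrac12\qquad\text{or}\qquad y_i=L<hw_i.\tag{4}$$

Let $G(h)=\min_{y\in\mathcal Y}\phi_y(h)$. On $[h_0,h_0+\delta]$ we have $G=hW+K\sqrt Q$, whose derivative $W-KX/\sqrt Q$ is negative. Since $G$ is continuous and $G(h)\ge hW$, it has a minimum $G^*$ on $[h_0,\infty)$. This minimum is attained only at points $h\ge h_0+\delta$.

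Let $\mathcal T$ consist of the $y\in\mathcal Y$ with $\phi_y(h)=G^*$ for some $h\ge h_0$. Such an $h$ is an interior minimizer of $\phi_y$ on $[h_0,\infty)$. By convexity, $h=h(y)$ and $g(y)=G^*$. Moreover, $y$ is nearest to $hw$, so (4) holds. This gives the first property.

Let $y'\in\mathcal Y$ be accepted from $y\in\mathcal T$ and differ from it in at most $s$ entries. By (4), Lemma 4 applies, because $y_i=L<hw_i$ implies $\Delta_i\le0$ and $\xi_i<0$. Hence $h(y')\ge h(y)-\delta\ge h_0$. It follows that
$$G^*\le\phi_{y'}(h(y'))=g(y')\le G^*,$$
so $y'\in\mathcal T$. □

### 3.3 Analysis on Perturbed Weight Vectors

We use the inequalities of Hoeffding and Bernstein [Boucheron et al., 2013]. Let $S$ be a sum of $k$ independent variables, each with range of length at most 1. Then, for $t>0$,
$$\Pr(|S-\mathbb ES|\ge t)\le2e^{-2t^2/k},\qquad \Pr(S-\mathbb ES\ge t)\le e^{-t^2/(2\operatorname{Var}S+2t/3)}.$$

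**Lemma 6.** *Let $\psi(\omega,t)$ be bounded, Lipschitz in ω, and 1-periodic in $t$. Put $\bar\psi(\omega)=\int_0^1\psi(\omega,t)\,dt$. Let ω be uniform on an interval of length $\iota\le1$, and let $h\ge1$.*

*(a) $\mathbb E\,\psi(\omega,h\omega)=\mathbb E\,\bar\psi(\omega)+O(1/(h\iota))$.*

*(b) Suppose also that ι is constant and that ψ is piecewise Lipschitz in $t$, with at most two jumps per period at positions independent of ω. Then, for $1\le d\le h$,*
$$\mathbb E[\psi(\omega,h\omega)\psi(\omega,(h+d)\omega)]=\mathbb E\,\bar\psi(\omega)^2+O(1/d+d/h).$$

*The implied constants depend only on the bounds for ψ and its Lipschitz constants, and in (b) on ι.*

*Proof.* Cut the interval into pieces of length $1/h$ and a remainder of probability at most $1/(h\iota)$. On a piece with left endpoint $\omega_0$, the argument $h\omega$ runs through one period. Replacing the first argument of ψ by $\omega_0$ costs $O(1/h)$. This proves (a).

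For (b), also replace $(h+d)\omega$ by $h\omega+d\omega_0$. This changes the integrand by $O(d/h)$, except on an $O(d/h)$ fraction of the piece where a jump is crossed. So the average over the piece is $J(\omega_0,d\omega_0)+O(d/h)$, where
$$J(\omega,t')=\int_0^1\psi(\omega,t)\psi(\omega,t+t')\,dt.$$
The function $J$ is Lipschitz in both arguments. The expectation in (b) is therefore $\mathbb EJ(\omega,d\omega)+O(d/h)$. Now apply (a) to $J$, with $d$ in place of $h$, and use $\bar J=\bar\psi^2$. □

Write $\omega_j=w_{2j-1}$ and $\rho(t)=\lfloor t+\frac12\rfloor-t$. Then
$$X(h)=\sum_{j=1}^{m/2}Z_h(\omega_j,h\omega_j),\qquad Z_h(\omega,t)=\omega\rho(t)+(1-\omega)\rho(h-t).$$
Note that $|Z_h|\le\frac12$ and $\bar Z_h=0$.

**Lemma 7.** *Let the $\omega_j$ be independent and uniform on subintervals of $(0,1)$ of length at least $B/L$, where $B\ge1$. With probability $1-O(1/n)$, all $h\in[L,2L]$ satisfy*
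$$\max\{X(h),\,|Q(h)-m/12|\}\le C_0\big(\sqrt{m\ln n}+m/B\big),$$
*where $C_0$ is an absolute constant.*

*Proof.* Both $X(h)$ and $Q(h)$ are sums of $m/2$ independent terms with range of length at most 1. By Lemma 6(a), the means of these terms are $O(1/B)$ and $\frac16+O(1/B)$, respectively. Apply Hoeffding's inequality with $t=\sqrt{m\ln n}$ at the $2n+1$ points of the grid of spacing $1/m$ in $[L,2L]$.

Between grid points, (3) shows that $X$ exceeds its value at the next grid point by at most $\frac12$. Also, $Q$ changes by at most $\frac12$. □

Lemmas 3 and 7 together yield the following result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let θ ≥ 2, $m\ge C\theta^2\ln n$ and $a\ge2/L$. Draw the $\omega_j$ independently and uniformly from arbitrary intervals $I_j\subseteq[a,1-a]$ of length at least $C\theta/L$.*

*Then, with probability $1-O(1/n)$, the expected runtime from every initial solution is $O(\theta^2mn^2/a^2)$ with one-bit mutation and $O(\theta n^3/a)$ with SBM.*

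*Proof.* Take $B=C\theta$. For large enough $C$, the bound in Lemma 7 is at most $m/(48\theta)$. Then $Q\ge m/16$. Since $K\le2\theta$, we also have $KX\le m/24\le\frac12W\sqrt{m/16}$. So $(w,\theta)$ is $\frac12$-regular, and Lemma 3 applies. □

If $n/m\ge C\theta$, such intervals can be placed near any Pareto optimal point. The resulting subproblem reaches that point up to $O(\theta)$ per objective in polynomial expected time.

### 3.4 Analysis on Random Weight Vectors

Throughout this subsection, $\alpha\in(0,1)$ is fixed, $m=\omega(\log n)$ and $m=n^{o(1)}$. The $\omega_j$ are independent and uniform on $[\frac{1-\alpha}2,\frac{1+\alpha}2]$.

For the fractional part $\{h\}$ of $h$, a direct integration gives
$$\int_0^1\rho(t)\rho(h-t)\,dt=\tfrac12\{h\}(1-\{h\})-\tfrac1{12}\le\tfrac1{24}.$$
Therefore
$$\int_0^1Z_h(\omega,t)^2\,dt\le\sigma^2(\omega):=\frac{1-\omega(1-\omega)}{12},\tag{5}$$
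with equality when $\{h\}=\frac12$. Since $\mathbb E[\omega_1(1-\omega_1)]=(3-\alpha^2)/12$, we define
$$V=\frac m2\,\mathbb E\sigma^2(\omega_1)=\frac{(9+\alpha^2)m}{288},\qquad A=\sqrt{2V\ln n}.$$

The law of large numbers and Lemma 7 show that, with probability $1-o(1)$ and uniformly for $h\in[L,2L]$,
$$\begin{gathered}W^2=(1+o(1))\frac{(3+\alpha^2)m}{12},\qquad Q(h)=(1+o(1))\frac m{12},\\ W\sqrt{Q(h)}=(1+o(1))\,\theta^*A.\end{gathered}\tag{6}$$
It remains to determine the maximum of $X$.

**Lemma 8.** *For every fixed η > 0, with probability $1-o(1)$, we have $X(h)\le(1+\eta)A$ for all $h\in[L,2L]$.*

*Proof.* By (5) and Lemma 6(a), $X(h)$ has mean $o(1)$ and variance at most $V+o(1)$. Since $A=o(V)$, Bernstein's inequality gives
$$\Pr\big(X(h)\ge(1+\eta)A-\tfrac12\big)\le n^{-(1+\eta)^2+o(1)}.$$
Take a union bound over the grid of Lemma 7, and apply (3). □

**Lemma 9.** *For every fixed $\eta\in(0,\frac19)$, with probability $1-o(1)$, there is a level $h_0=(1+\frac{1-\alpha}4+o(1))L$ with $X(h_0)\ge(1-4\eta)A$.*

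*Proof.* Let $\mathcal H$ be an arithmetic progression of $N=\lceil n^{1-3\eta}\rceil$ levels with step $\lceil n^\eta\rceil$. Start it at a number with fractional part $\frac12$ within distance 1 of $(1+\frac{1-\alpha}4)L$. Its length is $O(n^{1-2\eta})=o(L)$. All its levels have the same function $Z=Z_h$, for which (5) is an equality.

Let $\mu=(1-3\eta)A/V$. Then $\mu=\Theta(\sqrt{\ln n/m})=o(1)$. Define
$$\Phi(\omega)=\int_0^1e^{\mu Z(\omega,t)}dt,\qquad \psi(\omega,t)=\frac{e^{\mu Z(\omega,t)}}{\Phi(\omega)},\qquad D_h=\prod_{j=1}^{m/2}\psi(\omega_j,h\omega_j).$$
We have $\bar\psi=1$. For distinct $h,h'\in\mathcal H$, both errors in Lemma 6 are $O(n^{-\eta})$. Since $m=n^{o(1)}$, independence gives, uniformly,
$$\mathbb ED_h=1+o(1),\qquad \mathbb E[D_hD_{h'}]=1+o(1).\tag{7}$$

Fix $h\in\mathcal H$, and consider the tilted measure with density $D_h/\mathbb ED_h$. Under it, the $\omega_j$ remain independent, each with density $1+O(\mu)$ relative to the uniform distribution. Taylor expansion gives
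$$\int_0^1Z\psi\,dt=\mu\sigma^2(\omega)+O(\mu^2),\qquad \ln\Phi(\omega)=\tfrac12\mu^2\sigma^2(\omega)+O(\mu^3).$$
Together with Lemma 6(a), this yields two estimates under the tilted measure.

- $X(h)$ has mean $(1+o(1))\mu V=(1-3\eta+o(1))A$ and variance $O(m)=o(A^2)$.
- $\ln D_h=\mu X(h)-\sum_j\ln\Phi(\omega_j)$ has mean $(1+o(1))\mu^2V/2=((1-3\eta)^2+o(1))\ln n$ and variance $O(m\mu^2)=O(\ln n)$.

Note that $(1-3\eta)^2<1-4\eta$. By Chebyshev's inequality, the event
$$\mathcal E_h=\{X(h)\ge(1-4\eta)A\ \text{ and }\ D_h\le n^{1-4\eta}\}$$
has tilted probability $1-o(1)$, uniformly in $h$.

Return to the original measure, and let $S=\sum_{h\in\mathcal H}D_h\mathbf 1_{\mathcal E_h}$. By (7),
$$\mathbb ES=(1+o(1))N,\qquad \mathbb ES^2\le(1+o(1))(N^2+Nn^{1-4\eta})=(1+o(1))N^2.$$
Hence $\Pr(S>0)\ge(\mathbb ES)^2/\mathbb ES^2=1-o(1)$. □

These two estimates, together with Lemmas 3 and 5, give the main result.

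**Theorem 3.** *Fix $\alpha,\varepsilon\in(0,1)$, and let $m=\omega(\log n)$ and $m=n^{o(1)}$. Draw the $\omega_j$ independently and uniformly from $[\frac{1-\alpha}2,\frac{1+\alpha}2]$, and let $\theta^*$ be given by (1). With probability $1-o(1)$, the following statements hold simultaneously for all θ.*

*(a) If $2\le\theta\le(1-\varepsilon)\theta^*$, the expected runtime from every initial solution is $O(\theta^2mn^2)$ with one-bit mutation and $O(\theta n^3)$ with SBM.*

*(b) If $\theta\ge(1+\varepsilon)\theta^*$, there is a nonempty set of solutions that fall short of the target by $\Omega(n/m)$ in every objective. It can be left only by flipping $\Omega(\sqrt{m\ln n})$ bits at once. With one-bit mutation, the expected runtime of Algorithm 1 is infinite. With SBM and an initial solution in this set, it is $n^{\omega(1)}$.*

*The implied constants depend only on α and ε.*

*Proof.* We use the constant $a=(1-\alpha)/2$ and assume (6).

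(a) Since $\theta^*\to\infty$, we have $K\le(1-\varepsilon+o(1))\theta^*$. Apply Lemma 8 with $\eta=\varepsilon/4$, and let $q=\min_{h\in[L,2L]}Q(h)$. By (6), for all $h\in[L,2L]$,
$$KX(h)\le(1-\tfrac34\varepsilon+o(1))W\sqrt q.$$
Thus $(w,\theta)$ is $\frac\varepsilon2$-regular for large $n$, and Lemma 3 applies.

(b) Take $h_0$ from Lemma 9 with $\eta=\varepsilon/32$, and let
$$\delta=\frac{\varepsilon A}{8W^2}=\Theta\Big(\sqrt{\frac{\ln n}m}\Big).$$
By (3), $X\ge(1-\varepsilon/4)A$ on $[h_0,h_0+\delta]$. On this interval, (6) gives
$$KX\ge(1+\varepsilon/2)\theta^*A>W\sqrt Q.$$
For large $n$, we also have $h_0\ge L+3$ and
$$(h_0+\delta)\max_iw_i\le\Big(1+\frac{1-\alpha}2\Big)\frac{1+\alpha}2L\le L.$$

Let $s=\lfloor c\sqrt{m\ln n}\rfloor$ for a constant $c>0$. Since $\theta\ge\theta^*$ and $\ln n=o(s)$,
$$\beta(s)=\frac{4s}m+O\Big(\frac{\sqrt{s\ln n}}m\Big)=(4+o(1))\frac sm.$$
So $4\beta(s)\le\delta\le1$ if $c$ is small enough. Lemma 5 now gives a set $\mathcal T$ in which
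$$y_i-Lw_i\ge(h_0-L)a-\tfrac12=\Omega(L)\qquad\text{for every }i.$$

A component contains two objectives, so leaving $\mathcal T$ requires flipping more than $s/2$ bits. The random initial solution lies in $\mathcal T$ with positive probability, and one-bit mutation then never leaves it. SBM flips at least $k$ bits with probability at most $1/k!$. For $k=\lceil s/2\rceil=\omega(\log n)$, this is $n^{-\omega(1)}$. □

Finally, we show that part (a) cannot be strengthened to exact convergence with one-bit mutation.

**Theorem 4.** *In the setting of Theorem 3, choose any $\theta=\theta(n)\in[2,\theta^*]$ independently of $w$. With probability $1-o(1)$, Algorithm 1 with one-bit mutation needs infinite expected time to find a Pareto optimal solution.*

*Proof.* Let $y=r(L+2)$. Almost surely, all its pair sums equal $L+2$. For large $n$, it therefore lies in $\mathcal Y$ and has $\ell_j=2$ for all $j$.

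The variable $X(L+2)$ has mean $o(1)$ and variance $O(m)$, and $\theta=o(\sqrt m)$. By Chebyshev's inequality, $|X(L+2)|=o(m/\theta)$ with probability $1-o(1)$. Since $d_2^2=Q(L+2)-X(L+2)^2/W^2$, Eq. (6) gives
$$L+2-h(y)=\frac{d_2}{\theta W}-\frac{X(L+2)}{W^2}=\frac{1+o(1)}{\theta\sqrt{3+\alpha^2}}\le0.3.$$
In particular, $\|\xi\|_\infty\le1$.

Every one-bit flip changes a single entry $y_i$, either raising it by at least 1 or lowering it by 2. Suppose that such a flip is accepted, giving $y'$. Since $\beta(1)=o(1/\theta)$, Lemma 4 yields $0<L+2-h(y')<\frac12$. Hence
$$-\tfrac12<y_i-h(y')w_i<1.$$
Both kinds of change then strictly increase the distance from $h(y')w$, contradicting Lemma 1(b). So no flip is accepted. The initial solution has vector $y$ with positive probability, which proves the claim. □

## 4 Conclusions

This paper has located the largest PBI penalty for which a basic MOEA/D with one-bit mutation converges approximately on typical subproblems of mLOTZ. For random targets in a central cube and $\log n\ll m\le n^{o(1)}$, the threshold is $\Theta(\sqrt{m/\ln n})$, with the constant given in (1). Between θ = 2 and this threshold, the expected runtime is at most $n^{2+o(1)}$. In contrast, the central weight vector already has infinite expected runtime beyond $1/\sqrt{m-1}$. With sufficiently many objectives, a small random perturbation of the weight vector removes this obstacle.

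We have not determined how likely a randomly initialized run is to enter a trap just above $\theta^*$. The thresholds for constant $m$, for mCOCZ, and for larger neighbor sizes also remain open.
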